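\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{A Random Number of Tickets:\\ Optimal Fair Hiring Under Arbitrary LLM Manipulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applicants with better language models get through automated resume screening more often. Cohen, Hong, Hsieh and Shen showed that an employer can reduce this disparity by rewriting each application itself. Their theorems assume that a rewrite erases the style of its input, and that either the optimal threshold stays fixed or the employer owns the best model. We give a hiring scheme that needs none of these assumptions. Language models may be arbitrary Markov kernels, and each candidate may make $m$ adaptive calls to a model that is within $\kappa$ nats of the employer's. The employer's rewrites may lift a fraction $\delta$ of unqualified resumes over the threshold. With at most $n$ calls per application, our scheme lowers no candidate's chance of acceptance and bounds the disparity on every resume by
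\[
(1+o(1))\,\frac{m(\kappa+1/e)}{\ln\min\{n,1/\delta\}}.
\]
Its false positive rate obeys the same bound, and is zero when $\delta=0$. We prove that this disparity is optimal, including the leading constant. For the original model with a dominant employer we determine the optimal disparity exactly, and it is asymptotic to $m/(en)$.
\end{abstract}

\section{Introduction}
A screening algorithm scores a resume partly on what it says and partly on how it is written. Large language models (LLMs) have made the second part something that can be bought. Two equally qualified candidates may therefore face different odds because one of them has a better model, or can afford to call it more often. The employer sees neither the model nor the discarded drafts.

Cohen et al.~\cite{CHHS} model this situation as a strategic classification game and propose a remedy. In their \emph{two-ticket} scheme, the Hirer rewrites each submission with its own LLM $L_H$ and accepts if either version reaches a threshold. Their \emph{$n$-ticket} scheme repeats this step $n$ times. Let $L_P$ and $L_U$ be the LLMs of a privileged and an unprivileged group, and write $\succeq$ for stochastic dominance. They prove two main results.
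\begin{itemize}
\item \emph{The two-ticket theorem} \cite[Theorem 2 and Corollary 2]{CHHS}. Suppose that $L_P\succeq L_U$ and that the best threshold without false positives does not change. Then adding or strengthening $L_H$ raises the disparity on no resume and lowers the true positive rate of no group.
\item \emph{The $n$-ticket theorem} \cite[Theorem 4]{CHHS}. Suppose that $L_H\succeq L_P\succeq L_U$. Then the acceptance probability of each resume $x$ converges to a group-independent limit at a rate $O(k_x^n)$, for some $k_x<1$.
\end{itemize}

Both proofs use the assumption that an LLM \emph{overwrites} style, so that the style of the output is independent of the input. A real rewrite retains much of the draft it was given, and candidates can build on earlier drafts. Moreover, the Hirer need not own the best model, and $k_x$ can be arbitrarily close to $1$. The fixed threshold is a further restriction, and Cohen et al.\ suggest relaxing it as a direction for future work. We ask what a Hirer can guarantee, on all resumes at once, without these assumptions. We obtain the following results.

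\begin{itemize}
\item We extend the model to arbitrary LLMs and to candidates who make $m$ adaptive calls. We replace dominance of $L_H$ by a \emph{gap} $\kappa$, and the fixed threshold by a \emph{leak} $\delta$. The earlier hypotheses correspond to $\kappa=0$ and $\delta=0$ (Section~\ref{sec:model}).
\item We show that without overwriting, the $n$-ticket scheme can raise the disparity from $0$ to $1$ for every $n$ (Section~\ref{sec:fail}).
\item We introduce the \textsc{Log-Ticket} scheme, which runs a logarithmically distributed number of rewriting chains of random length. It satisfies the conclusion of the $n$-ticket theorem for arbitrary LLMs with finite gap, and that of the two-ticket theorem for overwriting LLMs. It also bounds the disparity uniformly over resumes (Theorem~\ref{thm:log}).
\item Our main result is that with $n$ calls, the optimal worst-case disparity is asymptotic to $m(\kappa+1/e)/\ln\min\{n,1/\delta\}$, and that \textsc{Log-Ticket} attains it (Theorems~\ref{thm:main} and~\ref{thm:lower}).
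\item When $\kappa=\delta=0$, we find the exact optimum, for all $m$ and $n$, for two classes of LLMs. One of them is the class studied in~\cite{CHHS} (Section~\ref{sec:exact}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
LLMs & Gap and leak & Optimal disparity & Attained by\\
\midrule
Arbitrary & any $\kappa$, $\delta$ & $(1+o(1))\,m(\kappa+1/e)/\ln\min\{n,1/\delta\}$ & \textsc{Log-Ticket}\\[2pt]
Score-monotone & $\kappa=\delta=0$ & $1/(\lfloor n/m\rfloor+1)$ & $k$-ticket, $k$ random\\[2pt]
Overwriting & $\kappa=\delta=0$ & $\frac{m}{n+m}\big(\frac{n}{n+m}\big)^{n/m}$ & $n$-ticket\\
\bottomrule
\end{tabular}
\caption{Least worst-case disparity of a scheme that makes at most $n$ calls, accepts every passing submission, and has no false positives (a vanishing rate of them if $\delta>0$).}
\end{table}

\section{Related Work}
\textbf{Strategic Classification and Fairness.} Strategic classification is due to Hardt et al.~\cite{HMPW}, and the effects of unequal ability to manipulate are studied in~\cite{HIV,MMDH}. Braverman and Garg~\cite{BG} show that randomized classifiers can help against manipulation. In admissions, Liu and Garg~\cite{LG} draw synthetic scores for students without access to a test, and Ling et al.~\cite{LSZ} study unequal access to retakes. The closest work is~\cite{CHHS}, from which we take the game, the disparity measures and the idea that the Hirer should rewrite applications. We know of no later strengthening of its theorems, and of no lower bound for its problem.

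\textbf{Repeated Rewriting.} Geng et al.~\cite{GMSVP} model iterated LLM rewriting as a Markov chain and observe both cycles and divergence. Di Vece et al.~\cite{DGPP} find that iterated resume optimization disrupts candidate rankings. These observations motivate a model in which a rewrite depends on its input.

\textbf{Techniques.} Returning the best of a random number of runs is a tool from differential privacy. Liu and Talwar~\cite{LT} use a geometric number of runs, and Papernot and Steinke~\cite{PS} use the logarithmic distribution that we adopt. The logarithm of a hitting probability is a classical value function for control with entropy costs~\cite{Fleming,Todorov}. Lemma~\ref{lem:call} is a one-sided variant of the Donsker--Varadhan change-of-measure inequality. The averaging over time in Theorem~\ref{thm:mono} is familiar from shift-coupling~\cite{AT}. We prove everything that we use.

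\section{Model}\label{sec:model}
A candidate is a random triple $(X,G,Y)$ consisting of a resume $X$ in a measurable space $\X$, a group $G\in\{P,U\}$ and a qualification $Y\in\{0,1\}$. Both groups and both labels have positive probability. As in~\cite{CHHS}, $G$ is independent of $(X,Y)$. The Hirer has a scorer $s:\X\to\mathbb R$ and a threshold $\tau$. We put $f(x)=\mathbf 1[s(x)\ge\tau]$, and say that $x$ \emph{passes} if $f(x)=1$ and \emph{fails} otherwise. All functions and strategies are measurable, and $\ln^+t=\max\{\ln t,0\}$.

\subsection{LLM Manipulation}
\begin{definition}
An \emph{LLM} is a Markov kernel $L$ on $\X$. A call on $x$ returns a fresh sample from the distribution $L(x)$, and we write $Lu(x)=\E_{y\sim L(x)}u(y)$. Suppose that resumes are pairs $(z,c)$ of style and fundamental feature vectors, ordered coordinatewise. Then $L$ is \emph{overwriting} if it maps $(z,c)$ to $(\chi,c)$, where the law of $\chi$ does not depend on the input.
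\end{definition}

The LLMs of~\cite{CHHS} are the overwriting ones. To include stochastic dominance in the general model, we let $\X$ carry a preorder $\le$. We require that $s$ is non-decreasing, and that $L_Hu$ is non-decreasing for every bounded non-decreasing $u$. \emph{This restricts neither $s$ nor $L_H$, since $\le$ may be taken to be equality.} Both requirements hold for the coordinatewise order in the model of~\cite{CHHS}.

For distributions, $Q\succeq R$ means that $\int u\,dQ\ge\int u\,dR$ for all bounded non-decreasing $u$. For LLMs, $L\succeq L'$ means that $L(x)\succeq L'(x)$ for all $x$. We also put
\[
D_+(Q\|R)=\int\ln^+\frac{dQ}{dR}\,dQ,
\]
with value $\infty$ unless $Q\ll R$. Since $r\ln(1/r)\le 1/e$, we have $\KL(Q\|R)\le D_+(Q\|R)\le\KL(Q\|R)+1/e$.

\begin{definition}[Gap]
The \emph{gap} is at most $\kappa\in[0,\infty)$ if, for each group $g$ and resume $x$, there is a distribution $Q\succeq L_g(x)$ with $D_+(Q\|L_H(x))\le\kappa$.
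\end{definition}

\begin{remark}
The gap is $0$ exactly when $L_H$ dominates $L_P$ and $L_U$. A finite gap allows the Hirer's LLM to be weaker than the candidates', or incomparable with them. If $\KL(L_g(x)\|L_H(x))\le\kappa_0$ for all $g$ and $x$, the gap is at most $\kappa_0+1/e$. If $L_H$ calls one of $r$ public models uniformly at random, and each group uses one of these models, the gap is at most $\ln r$.
\end{remark}

\begin{definition}[Leak]
The \emph{leak} is at most $\delta$ if $\E[L_H^jf(X)\mid Y=0]\le\delta$ for every $j\ge0$. That is, the $j$-fold rewrite of a random unqualified resume passes with probability at most $\delta$.
\end{definition}

An overwriting LLM satisfies $L_H^j=L_H$ for $j\ge1$. In the model of~\cite{CHHS}, a threshold without false positives therefore stays free of them under the two-ticket scheme exactly when the leak is $0$.

\subsection{Hiring Schemes}
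A \emph{scheme} is a randomized procedure that starts with the submitted resume. It may adaptively call $L_H$ on any version it holds, observes the scores of all versions, and then accepts or rejects. It does not observe the group. It has \emph{budget} $n$ if it never makes more than $n$ calls. We write $V(x)$ for the probability that it accepts the submission $x$.

A scheme is \emph{harmless} if $V\ge f$, so that a passing submission is always accepted. The \textsc{Traditional} scheme has $V=f$. The \emph{$n$-ticket} scheme runs $n$ rounds, in each of which it rewrites its current version and keeps the higher-scoring of the two. It accepts if the last version passes. The case $n=1$ is the two-ticket scheme. All of these schemes are harmless by design.

A candidate in group $g$ starts with their resume $x$ and may call $L_g$ up to $m_g\le m$ times, where $m\ge1$. Each call is made on any version that the candidate holds, chosen adaptively. The candidate then submits any version $x'$. The value $m_g=0$ represents having no LLM. Let $A_g(x)$ be the maximum of $\E V(x')$ over all such strategies. We define
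\[
\Delta(x)=A_P(x)-A_U(x),\qquad \TPR_g=\E[A_g(X)\mid Y=1],\qquad \FPR_g=\E[A_g(X)\mid Y=0],
\]
and put $\Delta_{\TPR}=\TPR_P-\TPR_U$ and $\FPR=\sum_g\P(G=g)\FPR_g$. A superscript $0$ refers to the \textsc{Traditional} scheme. A harmless scheme has $A_g\ge A_g^0$, and so $\TPR_g\ge\TPR_g^0$.

\begin{remark}
In~\cite{CHHS}, $m=1$ and the candidate submits the higher-scoring version. For overwriting LLMs this is a best response to the $n$-ticket scheme and to \textsc{Log-Ticket}, so our definitions extend theirs. Our upper bounds on disparity hold for any strategies that do at least as well as submitting $x$ unchanged.
\end{remark}

\section{Disparities Under the $n$-Ticket Scheme Without Overwriting}\label{sec:fail}
The earlier theorems do not extend to general LLMs, even when all their other hypotheses hold.

\begin{proposition}\label{prop:fail}
There is an instance with $m=1$, $L_H=L_P$ and $\kappa=\delta=0$ in which $\Delta^0_{\TPR}=0$, while the $n$-ticket scheme has $\Delta_{\TPR}=1$ for every $n\ge1$. In all of these schemes, the same threshold maximizes the true positive rate subject to $\FPR=0$.
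\end{proposition}
\begin{proof}[Proof sketch]
The first rewrite lowers the score and the second lifts it over the threshold. The Hirer always discards a first rewrite, so only candidates who make it themselves are accepted.
\end{proof}
Complete proofs of all results are in Appendix~\ref{app:proofs}.

\section{Combating Disparities for Arbitrary LLMs: The Log-Ticket Scheme}
Proposition~\ref{prop:fail} suggests that the Hirer should follow a chain of rewrites even when the score drops. This is not enough by itself. A single call by the candidate can multiply the success probability of such a chain by a constant factor. If the Hirer runs a fixed number of chains, that factor changes the acceptance probability of some resumes by a constant. We choose the number of chains at random, in such a way that acceptance depends only on the \emph{logarithm} of the success probability.

\subsection{Log-Ticket Scheme}
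\fbox{\begin{minipage}{0.97\linewidth}
\begin{definition}[\textsc{Log-Ticket} scheme]
Fix $N>0$, $\gamma\in(0,1)$ and an integer $b\ge1$, and put $\lambda=\ln(1+N)$. Given a submission $x$, the Hirer proceeds as follows.
\begin{enumerate}
\item It draws $K\ge1$ from the logarithmic distribution $\P(K=k)=\frac1{k\lambda}\big(\frac N{1+N}\big)^k$.
\item It issues $bK$ independent \emph{tickets}. For each ticket, it draws a length $T\ge0$ with $\P(T\ge j)=\gamma^j$, sets $x_0=x$, and samples $x_j\sim L_H(x_{j-1})$ for $1\le j\le T$. The ticket \emph{wins} if one of $x_0,\dots,x_T$ passes.
\item It accepts if some ticket wins.
\end{enumerate}
\end{definition}
\end{minipage}}

The scheme is harmless, and it uses no knowledge of $m$, $\kappa$, $L_P$ or $L_U$.

\subsection{Guaranteed Log-Ticket Improvements}
Let $W(x)$ be the probability that one ticket for $x$ wins. We first compute the acceptance probability.

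\begin{lemma}\label{lem:formula}
The function $W$ is non-decreasing and satisfies $W=\max\{f,\gamma L_HW\}$. Put $\Phi=1+N\big(1-(1-W)^b\big)$. Then
\[
V=\frac{\ln\Phi}{\lambda}\qquad\text{and}\qquad\gamma L_H\Phi\le\Phi.
\]
The expected number of calls is $Nb\gamma/((1-\gamma)\lambda)$.
\end{lemma}

The next lemma bounds the value of one call to a candidate who is free to discard the result.

\begin{lemma}\label{lem:call}
Suppose that the gap is at most $\kappa$. For each group $g$ and resume $x$,
\[
\E_{y\sim L_g(x)}\big(V(y)-V(x)\big)^+\le\frac1\lambda\Big(\kappa+\frac1{e\gamma}\Big).
\]
Moreover, $W(x)=0$ implies $L_gW(x)=0$.
\end{lemma}
\begin{proof}[Proof sketch]
Changing measure to $L_H(x)$ costs at most $\kappa$. Under $L_H(x)$, the ratio $\Phi(y)/\Phi(x)$ has mean at most $1/\gamma$, and $\ln^+t\le t/e$.
\end{proof}

\begin{theorem}\label{thm:log}
Consider any scorer, threshold and LLMs with gap at most $\kappa$ and leak at most $\delta$. Put $\eps=\frac m\lambda\big(\kappa+\frac1{e\gamma}\big)$. The \textsc{Log-Ticket} scheme has the following properties, for each group $g$ and resume $x$.
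\begin{enumerate}
\item \emph{Uniform fairness.} $V(x)\le A_g(x)\le V(x)+\eps$. Hence $|\Delta(x)|\le\eps$ and $|\Delta_{\TPR}|\le\eps$.
\item \emph{Convergence.} There are $o(x)\in\{0,1\}$ and $k_x\in[0,1)$, independent of $g$, $N$ and $b$, such that $|A_g(x)-o(x)|\le k_x^b$.
\item \emph{Accuracy.} $\TPR_g\ge\TPR_g^0$ and $\FPR_g\le\eps+Nb\delta/((1-\gamma)\lambda)$. If $\delta=0$, then $\FPR_g=0$.
\item \emph{Overwriting LLMs.} If all LLMs are overwriting then, with no assumption on the gap,
\[
A_g(x)=V(x)+(1-V(x))A_g^0(x)\qquad\text{and}\qquad\Delta(x)=(1-V(x))\Delta^0(x).
\]
Replacing $L_H$ by a dominating overwriting LLM neither decreases $A_g(x)$ nor increases $|\Delta(x)|$.
\end{enumerate}
\end{theorem}

The expected number of calls is linear in $b$. Part 2 is therefore the conclusion of the $n$-ticket theorem, without overwriting and without dominance. Part 4 is the conclusion of the two-ticket theorem. Part 1 has no counterpart in~\cite{CHHS}. It says that no manipulation gains more than $\eps$, so it applies equally to any number of groups. For example, let $m=1$ and $\kappa=0$, and take $N=135$, $\gamma=3/4$ and $b=1$. The disparity is then below $0.1$ on every resume, at an average cost of fewer than $83$ calls.

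Choosing the parameters and capping the number of calls gives our main guarantee. We read $1/0$ as $\infty$.

\begin{theorem}\label{thm:main}
Let $M=\min\{n,1/\delta\}$ and $\ell=\ln M\ge2$. Run \textsc{Log-Ticket} with $N=M/\ell^2$, $\gamma=1-1/\ell$ and $b=1$, except that if the ticket lengths sum to more than $n$, make no calls and decide by $f$. This scheme is harmless and has budget $n$. On every instance with gap at most $\kappa$ and leak at most $\delta$, each of $\sup_x|\Delta(x)|$, $|\Delta_{\TPR}|$ and $\FPR$ is at most
\[
\frac{m(\kappa+1/e)\frac{\ell}{\ell-1}+\frac1\ell}{\ell-2\ln\ell}
=\Big(1+O\Big(\frac{\ln\ell}{\ell}\Big)\Big)\frac{m(\kappa+1/e)}{\ln M},
\]
where the implied constant is absolute. If $\delta=0$, then $\FPR=0$.
\end{theorem}

\subsection{Optimality}
The following lower bound applies even to schemes designed with full knowledge of the instance. It holds for $\Delta_{\TPR}$, and so also for $\sup_x\Delta(x)$.

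\begin{theorem}\label{thm:lower}
Fix $m$, $\kappa$, $n$ and $\delta$ with $\ell=\ln\min\{n,1/\delta\}\ge2$. There is a finite instance with gap at most $\kappa$, leak at most $\delta$ and $\FPR^0=0$, on which every harmless scheme with budget $n$ satisfies
\[
\Delta_{\TPR}\ \ge\ \Big(1-\FPR-\frac1\ell\Big)\,\frac{m(\kappa+1/e)}{\ell+\ln\ell+(2m+1)(1+e\kappa)}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Resumes form a ladder on which only the top rung passes. A rewrite either climbs one rung or ruins the draft. The Hirer climbs with probability $e^{-1-e\kappa}$, so a ladder of about $\ell/(1+e\kappa)$ rungs can force $V$ to be small at the bottom. At the top, $V=1$. A privileged candidate climbs $m/e$ rungs on average and collects the corresponding share of this increase.
\end{proof}

For fixed $m$ and $\kappa$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to a factor $1+o(1)$ as $M\to\infty$, for schemes whose false positive rate tends to zero. In particular, when $\delta=0$, a budget of $\exp\big((1+o(1))m(\kappa+1/e)/\eps\big)$ is necessary and sufficient for disparity $\eps\to0$.

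Our guarantees have two qualifications. Theorem~\ref{thm:main} allows some false positives when $\delta>0$, and Theorem~\ref{thm:log} compares $\Delta(x)$ with $\Delta^0(x)$ only for overwriting LLMs. Neither can be avoided.

\begin{proposition}\label{prop:necessary}
Let $m=1$ and $\kappa=0$.
\begin{enumerate}
\item For each $\delta\in(0,1]$, there is an instance with leak at most $\delta$ and $\FPR^0=0$ on which every harmless scheme with $\FPR=0$ has $\Delta_{\TPR}=1$.
\item For each $n\ge1$, there is an instance with leak $0$ on which every harmless scheme with budget $n$, $\FPR=0$ and $\Delta\le\Delta^0$ has $\sup_x\Delta(x)=1$.
\end{enumerate}
\end{proposition}

\section{Exact Guarantees for Structured LLMs}\label{sec:exact}
Much smaller budgets suffice when the Hirer has the best LLM and rewriting has more structure. We begin with the model of~\cite{CHHS}, where their scheme turns out to be exactly optimal.

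\begin{theorem}\label{thm:over}
Suppose that all LLMs are overwriting and $\kappa=\delta=0$. For $n\ge1$, the $n$-ticket scheme has $\FPR=0$ and
\[
\sup_x|\Delta(x)|\le\frac m{n+m}\Big(\frac n{n+m}\Big)^{n/m}.
\]
On some such instance, every harmless scheme with budget $n$ and $\FPR=0$ has $\Delta_{\TPR}$ at least this large.
\end{theorem}

\begin{remark}
Corollary 3 of~\cite{CHHS} bounds $\Delta_{\TPR}$ by $O(k^n)$ with $k=\max_xk_x$. This gives exponential decay only when the $k_x$ are bounded away from $1$. For example, let $\X=[0,1]^2$, $s(z,c)=\mathbf 1[z+c>1]$ and $\tau=1$. Let all LLMs draw $z$ uniformly, with $m_P=1$ and $m_U=0$. Original resumes have $z=0$, and $c$ is uniform if $Y=1$ and zero otherwise. Then the $n$-ticket scheme has $\Delta_{\TPR}=\int_0^1c(1-c)^n\,dc=1/((n+1)(n+2))$.
\end{remark}

Our second class lets a rewrite depend on the draft, provided that higher-scoring drafts of a resume tend to give higher-scoring rewrites.

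\begin{definition}
An instance is \emph{score-monotone} if there is a function $c$ on $\X$, whose value no LLM call changes, such that the preorder of Section~\ref{sec:model} is given by
\[
x\le x'\iff c(x)=c(x')\text{ and }s(x)\le s(x').
\]
\end{definition}

\begin{theorem}\label{thm:mono}
Suppose that the instance is score-monotone and $\kappa=\delta=0$. Let $n\ge1$ and $J=\lfloor n/m\rfloor+1$. The $k$-ticket scheme with $k$ uniform on $\{0,m,\dots,(J-1)m\}$ has $\FPR=0$ and $\sup_x|\Delta(x)|\le1/J$. On some such instance, every harmless scheme with budget $n$ and $\FPR=0$ has $\Delta_{\TPR}\ge1/J$.
\end{theorem}
\begin{proof}[Proof sketch]
The candidate's calls are worth at most $m$ further rounds of the Hirer, and these gains telescope when we average over $k$. For the lower bound, we make qualified and unqualified resumes score identically for $n$ rewrites.
\end{proof}

\section{Discussion}
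Rewriting by the Hirer can offset unequal access to LLMs without any assumption on how a rewrite depends on its input. The structure of the LLM determines the cost. Disparity $\eps$ takes on the order of $m/\eps$ calls in the settings of Section~\ref{sec:exact}, and a number exponential in $m/\eps$ in general.

Our results have several limits. The gap is a worst case over resumes and may be large between unrelated models, in which case the Hirer should mix the models that candidates use. The lower bounds in terms of $n$ concern a Hirer who, as in~\cite{CHHS}, sees resumes only through the scorer. We have run no experiments. Estimating $\kappa$ and $\delta$ for deployed systems, and testing how close those systems are to being score-monotone, would show which row of Table~1 is relevant in practice.

\section{Impact Statement}
The scheme addresses disparities caused by access to LLMs. It does not correct bias in the scorer or in the underlying qualifications. Its decisions are random for submissions below the threshold, and an employer who adopts it should disclose this.

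\begin{thebibliography}{99}
\bibitem{AT} D. Aldous and H. Thorisson. Shift-coupling. \emph{Stochastic Processes and their Applications}, 44, 1993.
\bibitem{BG} M. Braverman and S. Garg. The role of randomness and noise in strategic classification. \emph{FORC}, 2020.
\bibitem{CHHS} L. Cohen, C. Hong, J. Hsieh and J. H. Shen. Two tickets are better than one: Fair and accurate hiring under strategic LLM manipulations. \emph{ICML}, PMLR 267:11142--11172, 2025. Numbering follows arXiv:2502.13221.
\bibitem{DGPP} M. Di Vece, F. Giannotti, D. Pedreschi and L. Pappalardo. Resume optimization with large language models disrupts candidate rankings in recruitment. arXiv:2612.05930, 2026.
\bibitem{Fleming} W. H. Fleming. Exit probabilities and optimal stochastic control. \emph{Applied Mathematics and Optimization}, 4, 1978.
\bibitem{GMSVP} M. Geng, A. Mohamed, G. Shang, M. Vazirgiannis and T. Poibeau. Markovian generation chains in large language models. arXiv:2603.11228, 2026.
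\bibitem{HMPW} M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. \emph{ITCS}, 2016.
\bibitem{HIV} L. Hu, N. Immorlica and J. W. Vaughan. The disparate effects of strategic manipulation. \emph{FAT*}, 2019.
\bibitem{LSZ} C. Ling, D. Sen and J. Ziani. Effort matters in score-based admissions: How retaking and aggregation shape test scores. arXiv:2607.25974, 2026.
\bibitem{LT} J. Liu and K. Talwar. Private selection from private candidates. \emph{STOC}, 2019.
\bibitem{LG} Z. Liu and N. Garg. Test-optional policies: Overcoming strategic behavior and informational gaps. arXiv:2107.08922, 2021.
\bibitem{MMDH} S. Milli, J. Miller, A. Dragan and M. Hardt. The social cost of strategic classification. \emph{FAT*}, 2019.
\bibitem{PS} N. Papernot and T. Steinke. Hyperparameter tuning with R\'enyi differential privacy. \emph{ICLR}, 2022.
\bibitem{Todorov} E. Todorov. Linearly-solvable Markov decision problems. \emph{NIPS}, 2006.
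\end{thebibliography}

\appendix
\section{Complete Proofs}\label{app:proofs}
In every instance constructed below, $m_P=m$, $m_U=0$ and $L_U=L_H$. Thus $A_U=V$ and $\Delta\ge0$. In any instance, $A_g\ge V$, and so $\FPR\ge\E[V(X)\mid Y=0]$.

\subsection{Failure of the $n$-Ticket Scheme}
\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $\X=\{0,1\}^2\times\{2,3\}$ with the coordinatewise order, let $s(z_1,z_2,c)=\min\{2z_1+z_2,c\}$, and let $\tau=3$. The LLM $L_H=L_P$ preserves $c$ and acts on style by the non-decreasing map
\[
(0,0)\mapsto(0,0),\qquad(1,0)\mapsto(0,1)\mapsto(1,1)\mapsto(1,1).
\]
Let $X=(1,0,2+Y)$. Every version of an unqualified resume scores at most $2$, so the leak is $0$. Every original resume scores exactly $2$. Hence thresholds at most $2$ give false positives, thresholds in $(2,3]$ are equivalent, and larger ones accept nobody. So $\tau=3$ is optimal in each scheme.

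The first rewrite scores $1$, so the \textsc{Traditional} scheme accepts nobody. Under the $n$-ticket scheme, a candidate in $U$ submits a resume of score $2$. Its rewrite is discarded in every round, and the candidate is rejected. A qualified candidate in $P$ submits $(0,1,3)$, which the Hirer rewrites to $(1,1,3)$ and accepts.
\end{proof}

\subsection{The Log-Ticket Scheme}
\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Let $W_k(x)$ be the probability that one of $x_0,\dots,x_{\min\{T,k\}}$ passes. Then $W_0=f$. Since $T$ is memoryless, $W_{k+1}=\max\{f,\gamma L_HW_k\}$. By induction, each $W_k$ is non-decreasing. As $W_k\uparrow W$, the function $W$ is non-decreasing and $W=\max\{f,\gamma L_HW\}$.

Put $\psi(w)=1-(1-w)^b$ and $\theta=N/(1+N)$. For $t\in[0,1]$,
\[
\E(1-t)^K=\frac1\lambda\sum_{k\ge1}\frac{(\theta(1-t))^k}{k}=-\frac1\lambda\ln\frac{1+Nt}{1+N}=1-\frac{\ln(1+Nt)}\lambda.
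\]
Given $K$, the submission $x$ is rejected with probability $(1-\psi(W(x)))^K$. Taking $t=\psi(W(x))$ gives $V=\lambda^{-1}\ln\Phi$.

On $[0,1]$, the function $\psi$ is concave and increasing, and $\psi(0)=0$. Jensen's inequality, the bound $\gamma\psi(w)\le\psi(\gamma w)$, and $\gamma L_HW\le W$ give in turn
\[
\gamma L_H(\psi\circ W)\le\gamma\,\psi(L_HW)\le\psi(\gamma L_HW)\le\psi(W).
\]
Hence $\gamma L_H\Phi\le\gamma+N\psi(W)\le\Phi$. Finally, $\E K=\lambda^{-1}\sum_{k\ge1}\theta^k=N/\lambda$ and $\E T=\gamma/(1-\gamma)$, and the ticket lengths are independent of $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:call}]
Fix $x$. Choose $Q\succeq L_g(x)$ with $D_+(Q\|L_H(x))\le\kappa$, and let $r=dQ/dL_H(x)$. Note that $r>0$ holds $Q$-almost surely. The function
\[
y\mapsto\lambda\big(V(y)-V(x)\big)^+=\ln^+\frac{\Phi(y)}{\Phi(x)}
\]
is bounded and non-decreasing, so its mean under $L_g(x)$ is at most its mean under $Q$. The inequalities $\ln^+(tt')\le\ln^+t+\ln^+t'$ and $\ln^+t\le t/e$ give
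\[
\ln^+\frac{\Phi(y)}{\Phi(x)}\le\ln^+r(y)+\frac{\Phi(y)}{e\,r(y)\Phi(x)}.
\]
Under $Q$, the first term has mean at most $\kappa$. By Lemma~\ref{lem:formula}, the second has mean
\[
\frac1{e\Phi(x)}\int_{\{r>0\}}\Phi\,dL_H(x)\le\frac{L_H\Phi(x)}{e\Phi(x)}\le\frac1{e\gamma}.
\]
This proves the first claim. If $W(x)=0$, then $L_HW(x)=0$. Since $Q\ll L_H(x)$, we get $\int W\,dQ=0$. Since $W$ is non-decreasing, $L_gW(x)\le\int W\,dQ=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
\emph{Part 1.} Submitting $x$ shows that $A_g(x)\ge V(x)$. Now fix any strategy. We may assume that it makes exactly $m_g$ calls, since outputs can be ignored. Let call $i$ have input $z_i$ and output $y_i$. Let $S_i$ be the largest value of $V$ among the versions held after $i$ calls. Then $S_0=V(x)$. Since $V(z_i)\le S_{i-1}$,
\[
S_i-S_{i-1}=\big(V(y_i)-S_{i-1}\big)^+\le\big(V(y_i)-V(z_i)\big)^+.
\]
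Conditionally on the history, including $z_i$, the output $y_i$ has law $L_g(z_i)$. By Lemma~\ref{lem:call}, each increment has mean at most $\eps/m$. So $\E V(x')\le\E S_{m_g}\le V(x)+\eps$. Thus $A_P(x)$ and $A_U(x)$ lie in a common interval of length $\eps$. Finally, $\Delta_{\TPR}=\E[\Delta(X)\mid Y=1]$.

\emph{Part 2.} If $W(x)>0$, take $o(x)=1$ and $k_x=1-W(x)$. At least $b$ tickets are issued, so $A_g(x)\ge V(x)\ge1-k_x^b$. If $W(x)=0$, take $o(x)=k_x=0$. By Lemma~\ref{lem:call} and induction on the calls, every version held by the candidate almost surely has $W=0$, and hence $V=0$. So $A_g(x)=0$.

\emph{Part 3.} The scheme is harmless, so $\TPR_g\ge\TPR_g^0$. A union bound over the positions in a ticket gives $W\le\sum_{j\ge0}\gamma^jL_H^jf$. Therefore
\[
\E[W(X)\mid Y=0]\le\frac\delta{1-\gamma}.
\]
Since $\ln(1+t)\le t$ and $1-(1-w)^b\le bw$, we have $V\le NbW/\lambda$. Together with Part 1, this gives the bound on $\FPR_g$. If $\delta=0$, then $W(X)=0$ almost surely given $Y=0$, and the proof of Part 2 gives $\FPR_g=0$.

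\emph{Part 4.} If $x$ passes, then $V(x)=A_g(x)=A_g^0(x)=1$ and the claims hold. Suppose that $x=(z,c)$ fails, and put $h=L_Hf(x)$. All versions of $x$ share $c$. On failing versions, $W=\gamma L_HW$ depends only on $c$, and so equals $W(x)$. Hence every version $x'$ satisfies
\[
V(x')=V(x)+(1-V(x))f(x').
\]
Maximizing the expectation over strategies gives the formula for $A_g$, and subtracting gives the formula for $\Delta$. Also $W(x)=\gamma(h+(1-h)W(x))$, so $W(x)=\gamma h/(1-\gamma+\gamma h)$, which increases with $h$. A dominating LLM does not decrease $h$, because $f$ is non-decreasing. It therefore does not decrease $V(x)$, and the last claim follows from the two formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The capped scheme is harmless and has budget $n$ by construction. Let $V$, $A_g$ and $\eps$ refer to the uncapped scheme, and let $\widetilde V$ and $\widetilde A_g$ refer to the capped one. Put $\eta=1/(\ell\lambda)$.

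By Lemma~\ref{lem:formula}, the expected total length of the tickets is at most $N\ell/\lambda=M\eta\le n\eta$. By Markov's inequality, the total exceeds $n$ with probability at most $\eta$. The cap can only turn acceptances into rejections, so $V-\eta\le\widetilde V\le V$. With Theorem~\ref{thm:log}, this gives
\[
V-\eta\le\widetilde V\le\widetilde A_g\le A_g\le V+\eps.
\]
Both disparities are therefore at most $\eps+\eta$. Since $\widetilde A_g\le A_g$, the false positive rate is zero if $\delta=0$. In general it is at most $\eps+N\ell\delta/\lambda=\eps+M\delta\eta\le\eps+\eta$.

It remains to bound $\eps+\eta$. We have $\lambda\ge\ln N=\ell-2\ln\ell>0$ and $\kappa+1/(e\gamma)\le(\kappa+1/e)\ell/(\ell-1)$, which gives the stated expression. The implied constant is absolute because $m(\kappa+1/e)\ge1/e$ and $2\ln\ell/\ell\le2/e<1$.
\end{proof}

\subsection{The Lower Bound}
Given a finite rooted tree $\mathcal T$ and a resume $x$, place $x$ at the root, and fill each other vertex by a fresh call of $L_H$ on its parent. Let $\pi(\mathcal T,x)$ be the probability that some vertex passes.

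\begin{lemma}\label{lem:tree}
Suppose that $s=f$, and that $x_\bot$ satisfies $L_H^jf(x_\bot)=0$ for all $j\ge0$. Every scheme with budget $n$ satisfies
\[
V(x)\le V(x_\bot)+\max_{\mathcal T}\pi(\mathcal T,x),
\]
where $\mathcal T$ ranges over rooted trees with at most $n$ non-root vertices.
\end{lemma}
\begin{proof}
Fix the internal randomness of the scheme. If every score that it sees is $0$, it makes a fixed sequence of calls, which forms such a tree $\mathcal T$, and reaches a fixed decision. This is almost surely its behavior on $x_\bot$. On input $x$, fill $\mathcal T$ in advance, and answer calls from it for as long as all scores seen are $0$. With probability $1-\pi(\mathcal T,x)$, no vertex passes and the scheme reaches the same decision as on $x_\bot$. Now average over the internal randomness.
\end{proof}

The \emph{ladder of height $D$} is the set $\X=\{-1,0,\dots,D\}$ with its usual order, with $s(j)=\mathbf 1[j=D]$ and $\tau=1$. For $t\in(0,1]$, the LLM $R_t$ fixes $-1$ and $D$. It sends every other $j$ to $j+1$ with probability $t$, and to $-1$ otherwise. If $u$ is non-decreasing, so is $R_tu$.

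\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $M=e^\ell$, $a=1+e\kappa$, $p=e^{-a}$ and $q=1/e$. Take the ladder of height
\[
D=2m+\Big\lceil\frac{\ell+\ln\ell}a\Big\rceil,
\]
with $L_H=R_p$ and $L_P=R_q$. Since $p\le q$, we have $D_+(R_q(j)\|R_p(j))=q\ln(q/p)=\kappa$ for $0\le j<D$. The two kernels agree at $-1$ and $D$. So the gap is at most $\kappa$. A chain that starts at $i\ge0$ reaches $D$ only if its first $D-i$ steps all climb. Hence
\begin{equation}\label{eq:reach}
L_H^kf(i)\le p^{D-i}\le\frac1{M\ell}\qquad\text{for all }0\le i<m\text{ and }k\ge0.
\end{equation}

Let qualified resumes be uniform on $\{0,\dots,D-1\}$. A privileged candidate can always rewrite their highest version and submit the highest at the end. Starting from $j$, the submission has the law of $\min\{j+B,D\}$, where $B\sim\mathrm{Binomial}(m,q)$. A harmless scheme has $V(D)=1$, so for $0\le k\le m$,
\[
\sum_{j=0}^{D-1}\big(V(\min\{j+k,D\})-V(j)\big)=k-\sum_{i=0}^{k-1}V(i).
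\]
Put $w_i=\P(B>i)/(mq)$ for $0\le i<m$. These weights sum to $1$. Setting $k=B$ and taking expectations gives
\begin{equation}\label{eq:tele}
\Delta_{\TPR}\ge\frac{mq}D\Big(1-\sum_{i=0}^{m-1}w_iV(i)\Big).
\end{equation}
We now choose the unqualified resumes so that the sum in~\eqref{eq:tele} is at most $\FPR+1/\ell$.

\emph{Case 1: $M=n$.} Place all unqualified resumes at $-1$. Then the leak and $\FPR^0$ are zero, and $V(-1)\le\FPR$. By~\eqref{eq:reach} and a union bound, $\pi(\mathcal T,i)\le n/(M\ell)=1/\ell$ for $0\le i<m$ and every tree with at most $n$ non-root vertices. Lemma~\ref{lem:tree} with $x_\bot=-1$ gives $V(i)\le\FPR+1/\ell$.

\emph{Case 2: $M=1/\delta<n$.} Place an unqualified resume at $i$ with probability $w_i$. By~\eqref{eq:reach}, the leak is at most $\delta$. An unqualified candidate cannot climb above $2m-1<D$, so $\FPR^0=0$. Finally, $\sum_iw_iV(i)=\E[V(X)\mid Y=0]\le\FPR$.

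In both cases, $\Delta_{\TPR}\ge(1-\FPR-1/\ell)\,mq/D$. If the first factor is negative, the theorem follows from $\Delta_{\TPR}\ge0$. Otherwise it follows from $aq=\kappa+1/e$ and $aD\le\ell+\ln\ell+(2m+1)a$.
\end{proof}

\subsection{Structured LLMs}
\begin{proof}[Proof of Theorem~\ref{thm:over}]
If $x$ passes, then $\Delta(x)=0$. Otherwise put $h=L_Hf(x)$ and $h_g=L_gf(x)$, so that $h_g\le h$. Each call passes with probability $h$ or $h_g$, regardless of the history and of which version is rewritten. Therefore
\[
1-A_g(x)=(1-h_g)^{m_g}(1-h)^n\in\big[(1-h)^{n+m},\,(1-h)^n\big].
\]
With $t=(1-h)^m$, this gives $|\Delta(x)|\le t^{n/m}(1-t)$. The right side is largest at $t=n/(n+m)$, where it equals the stated bound. Since $\delta=0$, almost every unqualified resume fails and has $h=0$. So $\FPR=0$.

For the lower bound, let $\X=\{0,1\}^2$, $s(z,c)=\min\{z,c\}$, $\tau=1$ and $X=(0,Y)$. Let $L_H=L_P$ draw $z\sim\mathrm{Bernoulli}(h)$, where $(1-h)^m=n/(n+m)$. Then $\kappa=\delta=0$, and $\FPR=0$ forces $V(0,0)=0$. In a tree rooted at $(0,1)$, the non-root vertices pass independently with probability $h$. Lemma~\ref{lem:tree} with $x_\bot=(0,0)$ gives $V(0,1)\le1-(1-h)^n$. Since $V(1,1)=1$,
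\[
\Delta_{\TPR}=\big(1-(1-h)^m\big)\big(1-V(0,1)\big)\ge\frac m{n+m}\Big(\frac n{n+m}\Big)^{n/m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
For bounded non-decreasing $u\ge0$, define
\[
Hu(x)=\E_{y\sim L_H(x)}\max\{u(x),u(y)\}.
\]
Then $u\le Hu\le u+L_Hu$. The function $Hu$ is non-decreasing, because the integrand is non-decreasing in each of $x$ and $y$, and $L_H$ preserves non-decreasing functions. Any two versions of a resume are comparable, so $\max\{u(x),u(y)\}$ is the value of $u$ at the higher-scoring one. It follows that the $k$-ticket scheme accepts with probability $v_k=H^kf$.

Suppose that a candidate's highest-scoring version is $z$, and that they rewrite a version $z'\le z$. The expected value of $u$ at their new highest-scoring version is
\[
\E_{y\sim L_g(z')}\max\{u(z),u(y)\}\le\E_{y\sim L_H(z')}\max\{u(z),u(y)\}\le Hu(z).
\]
Here we used $L_H\succeq L_g$ and then $z'\le z$. By induction on the number of calls, every strategy satisfies $\E u(x')\le H^mu(x)$. Apply this with $u=v_{im}$. Since $V=\frac1J\sum_{i=0}^{J-1}v_{im}$, we get
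\[
V\le A_g\le\frac1J\sum_{i=1}^Jv_{im}=V+\frac{v_{Jm}-v_0}J\le V+\frac1J.
\]
Also $v_k\le(I+L_H)^kf$. As $\delta=0$, each $v_k$ vanishes on almost every unqualified resume, and so $\FPR=0$.

For the lower bound, let $\X=\{0,1,2,\dots\}\times\{n,n+1\}$, $s(z,c)=\min\{z,c\}$ and $\tau=n+1$. Let $L_H=L_P$ send $(z,c)$ to $(z+1,c)$. A rewrite preserves $c$ and changes the score from $s$ to $\min\{s+1,c\}$, so the instance is score-monotone. Unqualified resumes equal $(0,n)$, so $\kappa=\delta=0$. Qualified resumes equal $(im,n+1)$, with $i$ uniform on $\{0,\dots,J-1\}$.

Any $n$ calls give the same scores from $(0,n)$ as from $(0,n+1)$. Hence $\FPR=0$ forces $V(0,n+1)=V(0,n)=0$. Since $Jm\ge n+1$, a harmless scheme has $V(Jm,n+1)=1$. Therefore
\[
\Delta_{\TPR}\ge\frac1J\sum_{i=0}^{J-1}\big(V((i+1)m,n+1)-V(im,n+1)\big)=\frac1J.\qedhere
\]
\end{proof}

\subsection{Necessity of the Two Qualifications}
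\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
\emph{Part 1.} Take the ladder of height $2$ with $L_H=L_P=R_1$. Qualified resumes equal $1$. Unqualified resumes equal $0$ with probability $\delta$, and $-1$ otherwise. The leak is at most $\delta$, and $\FPR^0=0$. An unqualified privileged candidate at $0$ can submit $1$, so $\FPR=0$ forces $V(1)=0$. Since $V(2)=1$, we get $\Delta_{\TPR}=1$.

\emph{Part 2.} Take the instance in the lower bound of Theorem~\ref{thm:mono} with $m=1$. There we showed that $V(0,n+1)=0$. For $z<n$ we have $\Delta^0(z,n+1)=0$, so $\Delta\le\Delta^0$ forces $V(z+1,n+1)\le V(z,n+1)$. Hence $V(n,n+1)=0$. Since $V(n+1,n+1)=1$, we get $\Delta(n,n+1)=1$.
\end{proof}

\end{document}
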